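# WHEN LABEL NOISE MAKES LOCAL SCORES GLOBAL: A SHARP THRESHOLD FOR DATA SELECTION IN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training subset is judged by its target loss after retraining, but selection methods usually see only first-order scores at one trained model. In the worst case, a subset can head its own score ranking and remain suboptimal by a constant. We show that label noise removes this obstruction under one spectral condition. Consider a smooth convex generalized linear model with arbitrary features in $\mathbb R^d$, a strongly convex target, and independent real labels of bounded density. Each size-$k$ subset has a coupling number $\chi$, computable at its trained model, which weighs the density bound against target curvature. For fixed $\varepsilon>0$, with high probability, every subset with $(1+\varepsilon)\chi<1$ has regret at most $(\Gamma+\widetilde O(d/k))/(1-(1+\varepsilon)\chi)$ against all size-$k$ subsets. Here $\Gamma$ is the best gain predicted by its local scores, and the additive term assumes bounded data scales. For ridge regression, the factor $1/(1-\chi)$ is optimal and the threshold is sharp. Just above $\chi=1$, deciding whether a subset with $\Gamma=0$ is nearly optimal is NP-hard under randomized reductions, even with i.i.d. labels. Below the threshold, a polynomial-time certificate valid for every ridge dataset attains slack $O(e^{-2/\chi})+\widetilde O(d/k)$ on such subsets. Unless $\mathsf P=\mathsf{NP}$, the first term is optimal up to a constant on the deterministic class of instances underlying our analysis.

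## 1 INTRODUCTION

Influence scores and gradient similarities rank training examples by the effect of an infinitesimal change in their weight (Koh & Liang, 2017; Xia et al., 2024). Selection uses these rankings to make large changes, often discarding most of the data. The basic question is whether a subset that looks optimal to its own scores is close to the best subset of the same size.

Anonymous (2026) bound the gain from exchanging $q$ of $k$ examples by the local prediction plus a curvature correction of order $(q/k)^2$. Their shared certificates are evaluated at up to eight exchanges out of 512. When $q$ is comparable to $k$, the correction does not shrink with more data. It cannot be dropped in general, since their Theorem B.11 exhibits zero scores and a fixed positive regret at every budget.

That example places every score exactly at the selection threshold. Our starting point is that label noise prevents such crowding. When the model moves, an example gains from changing sides only if its score crosses the threshold. With labels of bounded density, the chance of crossing and the gain from crossing are each at most linear in the movement. The total gain is therefore quadratic, and target curvature can absorb all of it. A counting argument makes this hold for all subsets at once, with no distributional or leverage assumption on the features.

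1. **A global bound from local scores.** For generalized linear models with strongly convex targets and labels of bounded density, regret at every exchange radius is essentially at most the local prediction divided by $1-\chi$, provided $\chi<1$ (Theorem 4.1). The additive error is $\widetilde O(d/k)$ at bounded data scales. For well-conditioned ridge regression in this regime, optimality under single exchanges implies global near-optimality. A variant covers hard labels by randomizing the example weights.
2. **A sharp threshold.** For ridge regression, the factor $1/(1-\chi)$ cannot be improved. For every $\chi_0>1$, subsets with $\chi\le\chi_0$ can be locally optimal and have constant regret. Recognizing them is NP-hard under randomized reductions (Theorem 5.2).
3. **The price of not trusting the noise.** The first result rests on a deterministic property of the scores that noise supplies. On ridge instances with this property and $\chi<1$, the least slack of an efficient, always valid certificate has order $e^{-2/\chi}$ relative to the score scale, unless $\mathsf P=\mathsf{NP}$ (Theorem 5.3).

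## 2 Background and Motivation

### 2.1 Background

**Certificates for selection and deletion.** If retrained utility is concave in the data weights, the local prediction is a Frank–Wolfe gap and bounds regret (Jaggi, 2013). Data mixing has such structure for sufficiently expressive models without covariate shift (Thudi et al., 2025). Outside these cases, additive approximations such as that of Broderick et al. (2020) can miss influential sets (Hu et al., 2024; Huang et al., 2025). Audits of linear regression are available in low dimension (Moitra & Rohatgi, 2023) and when the effect reduces to a ratio of sums (Konrad & Kuschnig, 2026). For $N$ i.i.d. light-tailed examples, the audit of Rubinstein & Hopkins (2025) is asymptotically tight up to $\widetilde O(\min\{N/\sqrt d,N^2/d^2\})$ deletions. Azar et al. (2025) bound the effect of larger deletions under random designs. Theorem C.5 of Anonymous (2026) proves worst-case hardness of certification at inverse-polynomial accuracy. Our lower bounds have constant gaps, and Theorem 5.2 survives label noise.

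**Smoothed analysis and margins.** Smoothed analysis perturbs an adversarial input (Spielman & Teng, 2004). We use the bounded-density form of Beier & Vöcking (2006). Our spread condition is related to margin conditions (Mammen & Tsybakov, 1999) and dispersion (Balcan et al., 2018). Obtaining curvature by averaging a hinge over a density is classical in quantile regression (Knight, 1998).

**Tools taken from earlier work.** Lemma A.1 specializes the endpoint argument in Appendix I of Anonymous (2026). Our reductions use Smooth Label Cover (Khot, 2002; Guruswami et al., 2012). The subspace construction and its decoding follow Guruswami et al. (2012) and Briët et al. (2015).

### 2.2 Motivation

Worst-case corrections must allow the examples near the selection threshold to line up with a direction in parameter space. Independent noise rules this out even when the features are adversarial. We ask how much noise is needed, and how much of the resulting guarantee can be verified without assuming the noise.

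## 3 Selection Regret with Perturbed Labels

### 3.1 Training rule, target and noise

There are $N$ candidates $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and a budget $1\le k<N$. For $|T|=k$ and $\lambda\ge0$, set

$$\ell_i(\theta)=\Psi(x_i^\top\theta)-y_ix_i^\top\theta,\qquad L_T(\theta)=\frac1k\sum_{i\in T}\ell_i(\theta)+\frac\lambda2\|\theta\|^2. \tag{1}$$

The link $g=\Psi'$ is $C^2$, with $0\le g'\le\kappa_1$ and $|g''|\le\kappa_2$. Squared loss has $(\kappa_1,\kappa_2)=(1,0)$. Logistic regression with soft labels admits $(1/4,1/10)$. Let $\theta_T$ be any minimizer of $L_T$, and omit subsets that have none. For a differentiable target loss $R$, a returned size-$k$ subset $S$ and a radius $1\le Q\le\min(k,N-k)$, define

$$\mathrm{Reg}_{\le Q}(S)=\max\{R(\theta_S)-R(\theta_T):|T|=k,\ |T\setminus S|\le Q\}. \tag{2}$$

**Assumption 3.1** (Target curvature)**.** The Hessian $H_S=\nabla^2L_S(\theta_S)$ is positive definite. A matrix $M\succ0$ satisfies $R(\theta_S+u)\ge R(\theta_S)+\nabla R(\theta_S)^\top u+\frac12u^\top Mu$ for all $u$.

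This assumption is in force throughout. The next is used only where stated.

**Assumption 3.2** (Perturbed labels)**.** The features and link are fixed. The labels are independent, and each has a density bounded by $\phi$.

For example, adding $\mathcal N(0,\sigma^2)$ noise to arbitrary labels gives $\phi=1/(\sigma\sqrt{2\pi})$. The model need not be correctly specified.

### 3.2 Local scores and the coupling number

The response vector, its predictions and the influence scores are

$$p=H_S^{-1}\nabla R(\theta_S),\qquad a_i=x_i^\top p,\qquad h_i=p^\top\nabla\ell_i(\theta_S)=a_i\big(g(x_i^\top\theta_S)-y_i\big). \tag{3}$$

Let $\Gamma_{\le Q}(S)$ be the maximum of $k^{-1}(\sum_Th_i-\sum_Sh_i)$ over the family in Equation (2). It is found by sorting. At the largest radius we write $\mathrm{Reg}(S)$ and $\Gamma(S)$, so that $\mathrm{Reg}(S)$ compares $S$ with every size-$k$ subset. Put

$$A=\max_i|a_i|,\qquad W=\frac1k\sum_{i=1}^N|a_i|x_ix_i^\top,\qquad \chi(S)=(\phi\kappa_1^2+\kappa_2)\,\lambda_{\max}\big(M^{-1/2}WM^{-1/2}\big). \tag{4}$$

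We call $\chi(S)$ the *coupling number*.

To interpret it, take squared loss and $R(\theta)=\frac12(\theta-\theta_\star)^\top\Sigma(\theta-\theta_\star)$, where $\Sigma=N^{-1}\sum_ix_ix_i^\top\succ0$. Then $\chi(S)\le\phi AN/k$. If $H_S=\Sigma$, then $a_i$ is the difference between the returned and desired predictions at $x_i$. With Gaussian noise and $k=N/2$, the condition $\chi(S)<1$ holds whenever $A\le1.25\sigma$.

## 4 From Noisy Labels to a Global Bound

### 4.1 The main bound

Throughout, $C$ denotes an absolute constant.

**Theorem 4.1** (Smoothed local-to-global bound)**.** *Let Assumption 3.2 hold, and fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $B\ge1/\phi$. With probability at least $1-\delta$, the following holds simultaneously for every $\lambda$, target, budget, subset $S$ and radius $Q$. If all $|y_i|$ and $|g(x_i^\top\theta_S)|$ are at most $B$, and $(1+\varepsilon)\chi(S)<1$, then*

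$$\boxed{\mathrm{Reg}_{\le Q}(S)\le\frac{1}{1-(1+\varepsilon)\chi(S)}\left[\Gamma_{\le Q}(S)+\frac{CA}{\varepsilon\phi}\cdot\frac{d\log(2NB\phi)+\log(1/\delta)}{k}\right].} \tag{5}$$

The subset and target may depend on the labels in any way. Evaluating the bound takes one linear solve, one sort and one generalized eigenvalue. It needs no region containing the alternative models and no lower bound on their training Hessians.

### 4.2 Spread scores

The proof has a deterministic part and a probabilistic part. A *test set* is a set of the form $J=\{i:\pm a_i>t,\ x_i^\top u\ge t'\}$, with a fixed sign, $t\ge0$, $t'\in\mathbb R$ and $u\in\mathbb R^d$.

**Definition 4.2** (Spread)**.** The subset $S$ is *$(\phi,K)$-spread* if, for every test set $J$, all $\tau\in\mathbb R$ and $s>0$, and each sign,

$$\#\{i\in J:0\le\pm(h_i-\tau)\le s|a_i|\}\le\phi s|J|+K. \tag{6}$$

**Proposition 4.3** (Spread controls regret)**.** *If $S$ is $(\phi,K)$-spread and $\chi(S)<1$, then at every radius*

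$$\mathrm{Reg}_{\le Q}(S)\le\frac{\Gamma_{\le Q}(S)+4AK/(\phi k)}{1-\chi(S)}. \tag{7}$$

**Proposition 4.4** (Noise gives spread)**.** *In the setting of Theorem 4.1, with probability at least $1-\delta$, every subset satisfying the two bounds by $B$ is $((1+\varepsilon)\phi,K)$-spread for every $\lambda$ and target, where $K=C\varepsilon^{-1}(d\log(2NB\phi)+\log(1/\delta))$.*

Replacing $\phi$ by $(1+\varepsilon)\phi$ multiplies $\chi(S)$ by at most $1+\varepsilon$, so these propositions imply Theorem 4.1. Appendix A proves all results of this section.

### 4.3 Optimality under single exchanges

For squared loss, define the largest residual $\bar r=\max_i|x_i^\top\theta_S-y_i|$ and the total leverage $D=k^{-1}\sum_{i=1}^Nx_i^\top H_S^{-1}x_i$.

**Proposition 4.5** (Single exchanges control the prediction)**.** *For squared loss, suppose $R(\theta_S+u)\le R(\theta_S)+\nabla R(\theta_S)^\top u+\frac\rho2u^\top H_Su$ for all $u$. If no single exchange gains more than $\eta/k$ after retraining, where $\eta\ge0$, then*

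$$\Gamma(S)\le\eta+4\bar r(A+\rho\bar r)D/k. \tag{8}$$

We have $D=O(d)$ when $N/k$ is bounded and $H_S$ dominates a constant multiple of $\Sigma$. Suppose also that the remaining scales are bounded and $\chi(S)$ is bounded away from one from below. Equations (5) and (8) then show that a subset optimal under single exchanges has global regret $\widetilde O(d/k)$.

This also gives an algorithm. Local search that accepts only gains above $\eta/k$ stops after at most $k(R(\theta_{S_0})-\inf R)/\eta$ exchanges from a starting subset $S_0$. If its output meets the preceding conditions, it is within $O(\eta)+\widetilde O(d/k)$ of the global optimum.

### 4.4 Hard labels and random weights

Discrete labels have no density. The randomness can instead be supplied by the training rule. Let $\ell_i(\theta)=\Psi_i(x_i^\top\theta)/Y_i$, where the features and the functions $\Psi_i\in C^3$ are fixed, $0\le\Psi_i''\le\kappa_1$ and $|\Psi_i'''|\le\kappa_2$. The variables $Y_i\in[1,2]$ are drawn once, independently, with densities bounded by $\phi$. Keep $h_i=p^\top\nabla\ell_i(\theta_S)$, and let $\tau$ be the $k$th largest score. For $\tau\ne0$, let $\widetilde\chi(S)$ be the least number satisfying

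$$\frac{\phi\kappa_1^2}{|\tau|k}\sum_ia_i^2x_ix_i^\top+\kappa_2W\preceq\widetilde\chi(S)M.$$

**Theorem 4.6** (Random example weights)**.** *Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $B\ge1$. With probability at least $1-\delta$, Equation (5) holds at the largest radius, with $\widetilde\chi$ in place of $\chi$ and $|\tau|$ in place of $A$, for every target and subset satisfying $\tau\ne0$, $A\le B|\tau|$, $\max_i|\Psi_i'(x_i^\top\theta_S)|\le B$ and $(1+\varepsilon)\widetilde\chi(S)<1$.*

Regret here refers to the weighted training rule. The probability is over the weights alone, so the data may be adversarial.

## 5 Sharpness and the Cost of Verification

This section concerns squared loss.

### 5.1 The factor and the threshold

**Proposition 5.1** (The factor is optimal)**.** *Fix $\chi\in(0,1)$ and $\varepsilon>0$. There are ridge instances with $d=2$, i.i.d. labels of density at most one, and subsets with $k=N/2$ and $\chi(S)=\chi$, such that $\Gamma(S)$ converges in probability to a positive constant and*

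$$\Pr\big[\mathrm{Reg}(S)\ge\big((1-\chi)^{-1}-\varepsilon\big)\Gamma(S)\big]\to1\qquad(N\to\infty).$$

**Theorem 5.2** (Hardness above the threshold)**.** *For every $\chi_0>1$ there are $c>0$ and a compactly supported label density bounded by $\phi=1$ with the following property. For every $\varepsilon>0$, a polynomial-time reduction maps instances of an NP-hard promise problem to features, a positive ridge parameter and a quadratic target with $M=I$. Draw the labels i.i.d., and put $S=\{i:y_i>0\}$ and $k=|S|$. With probability at least $0.99$:*

1. *$\chi(S)\le\chi_0$, $\Gamma(S)=0$, and no single exchange improves $S$;*
2. *$\mathrm{Reg}(S)\ge c$ on yes instances, and $\mathrm{Reg}(S)\le\varepsilon$ on no instances.*

*The budget $k$ can be made larger than any fixed power of $d$.*

The yes instances show unconditionally that local optimality can fail to be global just above $\chi=1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient selector comes within $c/2$ of the optimum on these instances.

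### 5.2 Certificates valid for every dataset

Equation (5) relies on the noise assumption. A bound valid for all labels follows from the standard quadratic majorization of a hinge. Let $\tau$ be the $k$th largest score, and define

$$P(S)=\inf\left\{\frac1k\sum_i\big(s_i-|h_i-\tau|\big):\ s_i>|h_i-\tau|,\quad\frac1{2k}\sum_i\frac{a_i^2}{s_i}x_ix_i^\top\preceq M\right\}. \tag{9}$$

This program is semidefinite representable and does not involve $\phi$. Any feasible point gives a checkable upper bound on $P(S)$. Write $\bar A=(\phi k)^{-1}\sum_i|a_i|$ for the score scale.

**Theorem 5.3** (Optimal slack on spread instances)**.** *Every dataset satisfies $\mathrm{Reg}(S)\le2\Gamma(S)+P(S)$. Moreover, fix a rational $\chi\in(0,1)$.*

1. *If $S$ is $(\phi,K)$-spread and $\chi(S)\le\chi$, then, for a constant $C_\chi$ depending only on $\chi$,*
$$P(S)\le2\bar Ae^{-2/\chi}+C_\chi\frac{AK}{\phi k}. \tag{10}$$
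2. *Consider ridge instances with $\Gamma(S)=0$, $A=\chi/2$, and $\chi(S)=\bar A=\chi$ at $\phi=1$. For every $\varepsilon>0$, it is NP-hard to distinguish those in which $S$ is $(1,\varepsilon k)$-spread from those in which $\mathrm{Reg}(S)\ge\bar Ae^{-2/\chi}/13$.*

By Proposition 4.4, part 1 applies to noisy labels with arbitrary features. Unless $\mathsf P=\mathsf{NP}$, no efficient, always valid certificate can replace the coefficient $2$ in Equation (10) by $1/14$. On the spread instances of part 2, Proposition 4.3 makes the true regret $O_\chi(\varepsilon)$. The remaining slack is therefore a computational cost of verification.

## 6 Conclusion

With independent labels of bounded density and a strongly convex target, local scores control global selection regret whenever the coupling number stays below one. For ridge regression, this threshold and the factor $1/(1-\chi)$ are exact in the worst case over features and label densities. Particular instances can behave well above the threshold, and we do not claim that the additive $\widetilde O(d/k)$ term is optimal. The lower bound of order $e^{-2/\chi}$ concerns the class of spread instances. Whether it persists when a certificate need only be tight on truly random labels remains open, as does an extension to nonconvex training.

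## A Spread scores and global regret

### A.1 The deterministic bound

**Lemma A.1** (Endpoint inequality)**.** *For $|T|=k$, put $u=\theta_T-\theta_S$, $\xi_i=x_i^\top u$ and $h_i'=p^\top\nabla\ell_i(\theta_T)$. Then $h_i'-h_i$ lies between $0$ and $\kappa_1a_i\xi_i$, and*

$$-\nabla R(\theta_S)^\top u\le\frac1k\Big(\sum_{T\setminus S}h_i'-\sum_{S\setminus T}h_i'\Big)+\frac{\kappa_2}2u^\top Wu. \tag{11}$$

*For squared loss, equality holds and $h_i'=h_i+a_i\xi_i$.*

*Proof.* The first claim follows from $0\le g'\le\kappa_1$. Since $\nabla L_T(\theta_T)=0$, the first term on the right equals $-p^\top\nabla L_S(\theta_T)$. Since $\nabla L_S(\theta_S)=0$, Taylor's formula gives

$$|p^\top\nabla L_S(\theta_T)-p^\top H_Su|\le\frac{\kappa_2}{2k}\sum_{i\in S}|a_i|\xi_i^2\le\frac{\kappa_2}2u^\top Wu.$$

Finally, $H_Sp=\nabla R(\theta_S)$. □

**Lemma A.2** (Threshold crossings are quadratic)**.** *Let $S$ be $(\phi,K)$-spread. For all $\tau$ and $u$ and each sign, with $\xi_i=x_i^\top u$,*

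$$\sum_{i:\,a_i\xi_i>0}\big(a_i\xi_i-|h_i-\tau|\big)_+\mathbf 1\{\pm(h_i-\tau)\ge0\}\le\frac\phi2\sum_{i:\,a_i\xi_i>0}|a_i|\xi_i^2+\frac{2AK}\phi. \tag{12}$$

*Proof.* Each summand on the left equals

$$\int_0^A\!\!\int_0^\infty\mathbf 1\{|a_i|>t,\ |\xi_i|\ge s\}\,\mathbf 1\{0\le\pm(h_i-\tau)\le s|a_i|\}\,ds\,dt.$$

For fixed $s,t$, the indices with $a_i\xi_i>0$ that pass the first indicator form two disjoint test sets. Apply (6) to each when $s\le1/\phi$. For larger $s$, use the trivial bound $|J|\le\phi s|J|$. Integration gives (12). □

*Proof of Proposition 4.3.* We first choose thresholds $\tau_+\ge\tau_-$. Put $t_i=h_i-\tau_+$ outside $S$ and $t_i=\tau_--h_i$ inside $S$. We require

$$k\Gamma_{\le Q}(S)=Q(\tau_+-\tau_-)+\sum_i(t_i)_+. \tag{13}$$

If the $Q$th largest outside score is at least the $Q$th smallest inside score, these two scores serve as $\tau_+$ and $\tau_-$. Otherwise $\Gamma_{\le Q}=\Gamma$, and both thresholds may be the $k$th largest score overall.

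Fix $T$ with $|T\setminus S|\le Q$, in the notation of Lemma A.1. Put $v_i=\kappa_1(a_i\xi_i)_+$ outside $S$ and $v_i=\kappa_1(-a_i\xi_i)_+$ inside $S$. Then

$$\sum_{T\setminus S}h_i'-\sum_{S\setminus T}h_i'\le Q(\tau_+-\tau_-)+\sum_i(t_i+v_i)_+.$$

For real $t$, $v\ge0$ and $\zeta>0$, checking the two signs of $t$ gives

$$(t+v)_+\le(1+\zeta^{-1})t_++(v-|t|)_+\mathbf 1\{t\le0\}+\zeta^{-1}(\zeta v-|t|)_+\mathbf 1\{t\ge0\}.$$

Sum the last two terms using Lemma A.2. For outside examples, use threshold $\tau_+$ and directions $\kappa_1u$ and $\zeta\kappa_1u$. For inside examples, use $\tau_-$ and the negatives of these directions. The resulting quadratic sums range over the disjoint sets $\{a_i\xi_i>0\}$ and $\{a_i\xi_i<0\}$. Equations (11) and (13), together with Assumption 3.1, now yield

$$R(\theta_S)-R(\theta_T)\le(1+\zeta^{-1})\Big(\Gamma_{\le Q}(S)+\frac{4AK}{\phi k}\Big)+\frac12u^\top\Big[\big((1+\zeta)\phi\kappa_1^2+\kappa_2\big)W-M\Big]u.$$

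Choose $1+\zeta=1/\chi(S)$. The matrix in brackets is negative semidefinite, and $1+\zeta^{-1}=1/(1-\chi(S))$. If $\chi(S)=0$, let $\zeta\to\infty$. □

### A.2 Uniform spread under noise

We use the following bound of Pollack & Roy (1993): any $m$ polynomials of degree at most two in $n$ real variables realize at most $(Cm)^n$ sign vectors.

*Proof of Proposition 4.4.* We prove (6) for all vectors $p$ and all $\theta$ with $\max_i|g(x_i^\top\theta)|\le B$, whether or not they arise from a subset. Only $s\le1/\phi$ needs attention.

For $i\in J$, put $c_i=g(x_i^\top\theta)-\tau/a_i$, so that $h_i-\tau=a_i(c_i-y_i)$. The event counted in (6) places $y_i$ in an interval of length $s$ with endpoint $c_i$. The interval lies on the same side of $c_i$ for all $i\in J$. If $|\tau/a_i|>3B$, it misses $[-B,B]$, and we discard $i$.

For the other indices, round $g(x_i^\top\theta)$, $\tau/a_i$ and $s$ down to multiples of $1/(N\phi)$. The rounded values and the side determine an enclosing interval of length at most $s+3/(N\phi)$. Call the resulting indexed collection of intervals a *configuration*.

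There are few configurations:

- Since $g$ is monotone, each rounded $g(x_i^\top\theta)$ is determined by comparing $x_i^\top\theta$ with $O(NB\phi)$ fixed numbers.
- For $\tau\ne0$, each rounded $\tau/a_i$, and whether $i$ is discarded, is determined by comparing $x_i^\top(p/\tau)$ with $O(NB\phi)$ fixed numbers. The case $\tau=0$ adds one pattern.
- The set $J$ is determined by the signs of $2N$ linear forms in $(\pm p,t,u,t')$.
- There are $O(N)$ choices for the side and the rounded $s$.

Hence all configurations belong to a family $\mathcal F$ that does not depend on the labels, with $\log|\mathcal F|\le Cd\log(2NB\phi)$.

Fix a configuration, and let $m$ be $\phi$ times its total length. The number $X$ of labels lying in their intervals is a sum of independent indicators with mean at most $m$. Thus $\mathbb E(1+\varepsilon)^X\le e^{\varepsilon m}$. Since $\varepsilon\le(1+\varepsilon)\log(1+\varepsilon)$, Markov's inequality gives

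$$\Pr[X\ge(1+\varepsilon)m+z]\le(1+\varepsilon)^{-z}.$$

Take $z=\log(|\mathcal F|/\delta)/\log(1+\varepsilon)$ and a union bound. The configuration associated with $(J,s)$ has $m\le\phi s|J|+3$, so $K=z+6$ suffices. □

*Proof of Theorem 4.6.* Put $c_i=(a_i/\tau)\Psi_i'(x_i^\top\theta_S)$ and $\phi'=(1+\varepsilon)\phi$. Then $h_i-\tau=(\tau/Y_i)(c_i-Y_i)$.

Repeat the preceding union bound with sets $J=\{i:(x_i^\top p)(x_i^\top u)\ge t'\}$. These are determined by $N$ quadratic polynomials in $2d+1$ variables. Both factors of $c_i$ are bounded by $B$, and each is a monotone function of a linear form in $p/\tau$ or $\theta_S$. Rounding them to multiples of $1/(NB\phi)$ determines $c_i$ to within $O(1/(N\phi))$. There are again at most $\exp(Cd\log(2NB\phi))$ configurations. Consequently, with probability at least $1-\delta$,

$$\#\{i\in J:0\le\pm(c_i-Y_i)\le s\}\le\phi's|J|+K$$

holds uniformly, with $K$ as in Proposition 4.4.

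Use $J=\{i:a_i\xi_i\ge s|\tau|\}$ and integrate over $s$, dropping $K$ when $s>1/\phi'$. Since $Y_i\ge1$,

$$\sum_{i:\,a_i\xi_i>0}\Big(\frac{a_i\xi_i}{Y_i}-|h_i-\tau|\Big)_+\mathbf 1\{\pm(h_i-\tau)\ge0\}\le\frac{\phi'}{2|\tau|}\sum_{i:\,a_i\xi_i>0}a_i^2\xi_i^2+\frac{|\tau|K}{\phi'}.$$

Equation (11) still holds, and $h_i'-h_i$ now lies between $0$ and $\kappa_1a_i\xi_i/Y_i$. Run the proof of Proposition 4.3 with $\tau_+=\tau_-=\tau$, with each $v_i$ divided by $Y_i$, and with the last display in place of (12). Taking $1+\zeta=1/((1+\varepsilon)\widetilde\chi(S))$ gives the claim. □

### A.3 Single exchanges

*Proof of Proposition 4.5.* Put $r_i=x_i^\top\theta_S-y_i$ and $b_i=H_S^{-1/2}x_i/\sqrt k$, so that $D=\sum_i\|b_i\|^2$. Exchange $i\in S$ for $j\notin S$, and write $\Lambda=\|b_i\|^2+\|b_j\|^2$. The normal equations give

$$(I+b_jb_j^\top-b_ib_i^\top)H_S^{1/2}u=-(r_jb_j-r_ib_i)/\sqrt k.$$

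If $\Lambda\le1/2$, the matrix on the left is at least $I/2$. It follows that $u^\top H_Su\le8\bar r^2\Lambda/k$ and $|\xi_i|+|\xi_j|\le4\bar r\Lambda$. The equality case of Lemma A.1 gives

$$\big|-k\nabla R(\theta_S)^\top u-(h_j-h_i)\big|\le4A\bar r\Lambda. \tag{14}$$

The gain is at most $\eta/k$ and at least $-\nabla R(\theta_S)^\top u-4\rho\bar r^2\Lambda/k$. Therefore

$$h_j-h_i\le\eta+4\bar r(A+\rho\bar r)\Lambda.$$

This also holds when $\Lambda>1/2$, because $h_j-h_i\le2A\bar r$. Sum over the at most $k$ disjoint pairs in an exchange attaining $\Gamma(S)$. □

## B The semidefinite certificate

*Proof of Theorem 5.3, validity and part 1.* Use (13) at the largest radius with $\tau_+=\tau_-=\tau$. For real $t,v$ and $s>|t|$,

$$(t+|v|)_+\le2t_++(|v|-|t|)_+\le2t_++\frac{v^2}{4s}+s-|t|.$$

Apply this with $t=t_i$ and $v=a_i\xi_i$ in Lemma A.1. For a feasible point of (9), the quadratic terms total at most $\frac12u^\top Mu$. Assumption 3.1 gives $\mathrm{Reg}(S)\le2\Gamma(S)+P(S)$.

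**Duality.** Examples with $a_i=0$ contribute nothing to $P(S)$, so omit them. Put $e_i=|h_i-\tau|/|a_i|$. Program (9) is convex and strictly feasible. Lagrange duality gives

$$P(S)=\sup_{U\succeq0}\left\{\frac1k\sum_i|a_i|\beta(e_i,\nu_i)-\frac12\operatorname{tr}(MU)\right\},\qquad\beta(e,\nu)=\inf_{s>e}\Big(\frac{\nu^2}{4s}+s-e\Big), \tag{15}$$

where $\nu_i=(x_i^\top Ux_i)^{1/2}$.

**Consequences of spread.** Since $\exp(2)<8$, we may choose $\chi'\in(\chi,1)$ with $\frac14\exp(2-2/\chi')\le2\exp(-2/\chi)$. Put

$$\eta=\frac{\exp(1-1/\chi')}{2\phi}<\frac1{2\phi},\qquad f(e)=\frac1{\max(e,\eta)}.$$

Let $J$ be a disjoint union of at most four test sets. Equation (6) gives $\#\{i\in J:e_i\le s\}\le\min(2\phi s,1)|J|+8K$. Integrate against $s^{-2}ds$ on $[\eta,\infty)$, and against $ds$ on $[0,\eta]$, to obtain

$$\sum_{i\in J}f(e_i)\le\frac{2\phi}{\chi'}|J|+\frac{8K}\eta,\qquad\sum_{i\in J}(\eta-e_i)_+\le\phi\eta^2|J|+8K\eta. \tag{16}$$

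**Reduction to single directions.** Let $Z\sim\mathcal N(0,1)$ and $m_\Lambda=\mathbb E\min(Z^2,\Lambda)$. Choose $\Lambda$, depending only on $\chi$, so large that $\chi\big(1/(\chi'm_\Lambda)+2/\Lambda\big)\le1$. We claim

$$\beta(e,\nu)\le(\eta-e)_++\frac{f(e)}{4m_\Lambda}\,\mathbb E\min\big(\nu^2Z^2,\Lambda^3/\phi^2\big)+\frac{\phi\nu^2}\Lambda.$$

For $\nu\le\Lambda/\phi$, let $s\downarrow\max(e,\eta)$ and note that the expectation is at least $m_\Lambda\nu^2$. For $\nu>\Lambda/\phi$, the choice $s=e+\nu/2$ gives $\beta\le\nu\le\phi\nu^2/\Lambda$.

Draw $u\sim\mathcal N(0,U)$, so that $x_i^\top u$ has the law of $\nu_iZ$. The weight $|a_i|\min((x_i^\top u)^2,\Lambda^3/\phi^2)$ is the integral of $\mathbf 1\{|a_i|>t,\ |x_i^\top u|\ge\sqrt z\}$ over $0\le t\le A$ and $0<z\le\Lambda^3/\phi^2$. Each such set is a disjoint union of four test sets. Integrate the first inequality of (16) over these sets and average over $u$. Integrate the second over the sets $\{|a_i|>t\}$. The result is

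$$\frac1k\sum_i|a_i|\beta(e_i,\nu_i)\le(\phi\eta)^2\bar A+\Big(\frac1{2\chi'm_\Lambda}+\frac1\Lambda\Big)\phi\operatorname{tr}(WU)+C_\chi\frac{AK}{\phi k}.$$

Since $\phi W\preceq\chi M$, the middle term is at most $\frac12\operatorname{tr}(MU)$. Also $(\phi\eta)^2\le2\exp(-2/\chi)$. Substitution into (15) proves (10). □

## C Lower bounds

Features in this appendix have the form $(1,z)$, and $e_0$ denotes the intercept direction.

### C.1 The multiplicative factor

*Proof of Proposition 5.1.* Let half of the examples have $z=1$ and half $z=-1$. Give the labels density one on $[-\frac14,\frac14]$ and on $\pm[1,\frac54]$. Then $\mu=\mathbb E|y|=5/8$. Choose $\lambda>0$ with $(1+\lambda)^2=2\mu/\chi$.

For small $|b|$, let $T_b$ contain the $N/2$ largest values of $y_i-bz_i$. As $N\to\infty$, its fit converges in probability to the solution $(\theta_0,\omega)$ of

$$(1+\lambda)\theta_0-2b\omega=\mu-b^2,\qquad(1+\lambda)\omega=2b\theta_0.$$

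Thus $\theta_0=\mu/(1+\lambda)+O(b^2)$ and $\omega=\chi b+O(b^3)$.

Take $S=T_{-b}$ with $b>0$, set $p=-\chi e_0/2$, and let $R(\theta)=\frac12\|\theta-\theta_S+H_Sp\|^2$. This $p$ agrees with (3), and $W=\chi I$, so $\chi(S)=\chi$. Up to a common constant, the scores are $\frac\chi2(y_i-\omega_Sz_i)$. For each value of $z$, the misranked labels fill an interval of limiting length $(1-\chi)b+O(b^3)$. Hence

$$\Gamma(S)\to\tfrac12\chi(1-\chi)^2b^2+O(b^4).$$

For the alternative $T_0$, Lemma A.1 gives $-\nabla R(\theta_S)^\top u\to\chi b^2/2$, while $\|u\|^2\to\chi^2b^2+O(b^4)$. Its gain therefore tends to $\frac12\chi(1-\chi)b^2+O(b^4)$. Choose $b$ small. □

### C.2 A reduction from Smooth Label Cover

An instance consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[n]\to[n']$, one for each edge $e$ and endpoint $v$. An assignment $\sigma:V\to[n]$ satisfies $e=vv'$ if $\pi_{ev}(\sigma(v))=\pi_{ev'}(\sigma(v'))$.

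**Theorem C.1** (Guruswami et al., 2012; Briët et al., 2015, Theorem 2.1)**.** *For all $\zeta,\gamma>0$ there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable (yes) instances from (no) instances in which every assignment satisfies less than a $\zeta$ fraction of the edges. The instances have the following properties.*

1. *For each $v$ and $i\ne j$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every fibre of every $\pi_{ev}$ has size at most $t$.*
3. *A set of $\beta|V|$ vertices spans at least $\beta^2|E|/2$ edges.*

Let $\mathcal H\subseteq\mathbb R^{V\times[n]}$ consist of the vectors $f=(f_v)_{v\in V}$ such that, for every edge $e=vv'$ and every $j\in[n']$,

$$\sum_{i\in\pi_{ev}^{-1}(j)}f_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}f_{v'}(i).$$

We need a scale-free form of the decoding argument of Briët et al.

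**Lemma C.2** (No dominant coordinates)**.** *For each $\beta\in(0,1)$, one can choose $\zeta,\gamma$ so that, on no instances, every $f\in\mathcal H$ satisfies $\|f_v\|_\infty\le\beta\|f_v\|_2$ at all but a $\beta$ fraction of the vertices.*

*Proof.* Take $\zeta=\beta^6/64$ and then $\gamma=\beta^6/(1024t^4)$. Suppose the set $V_0$ of violating vertices has size at least $\beta|V|$. At $v\in V_0$, call a coordinate *large* if its magnitude is at least $\beta\|f_v\|_2/(4t)$. There are at most $16t^2/\beta^2$ large coordinates.

By property 1 and regularity, at most a $\gamma(16t^2/\beta^2)^2=\beta^2/4$ fraction of the edges identify two large coordinates at an endpoint in $V_0$. By property 3, at least $\beta^2|E|/4$ edges inside $V_0$ have no such collision.

Take one of these edges $vv'$, with $\|f_v\|_2\ge\|f_{v'}\|_2$, and choose $i$ with $|f_v(i)|>\beta\|f_v\|_2$. The sum over the fibre of $i$ has magnitude at least $\frac34\beta\|f_v\|_2$. The corresponding fibre at $v'$ has the same sum and contains at most one large coordinate. It therefore contains a coordinate of magnitude at least $\frac12\beta\|f_{v'}\|_2$.

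Assign each $v\in V_0$ a uniformly random coordinate among those of magnitude at least $\frac12\beta\|f_v\|_2$. There are at most $4/\beta^2$ choices. The expected fraction of satisfied edges is at least $(\beta^2/4)^3=\zeta$, a contradiction. □

A *template* is a law of $(y,\xi,w)$ with the following properties.

- The label $y$ has density one on finitely many rational intervals, called *cells*, none having zero in its interior.
- Given $y$, the variable $\xi$ has mean zero and variance one. Its law depends only on the cell, and has finite rational support and rational probabilities.
- The bit $w\in\{0,1\}$ is a function of the cell and $\xi$.
- The triple $(-y,-\xi,1-w)$ has the same law as $(y,\xi,w)$.

Symmetry gives $\mathbb Ew=\mathbb E[w\xi^2]=1/2$ and $\mathbb E[w\xi y]=0$. For $b>0$, put

$$w_0=\mathbf 1\{y>0\},\qquad\mu=\mathbb E|y|,\qquad m_1=\mathbb E[(w-w_0)(y-b\xi)],\qquad m_2=-\mathbb E[w\xi].$$

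**Lemma C.3** (Hiding a template)**.** *Fix a template and $b>0$ with $2(\mu+2m_1)m_2>b$, a rational $\chi>0$, and $\varepsilon>0$. For suitable $\zeta,\gamma$, there is a polynomial-time map from the instances of Theorem C.1 to ridge instances with $M=I$, $S=\{i:y_i>0\}$ and $k=N/2$. They satisfy $a_i=-\chi/2$, $h_i=\frac\chi2y_i+\mathrm{const}$, and $\chi(S)=\chi$ at $\phi=1$. Moreover:*

1. *On yes instances, $\mathrm{Reg}(S)\ge\chi m_1-b^2/2-2m_1^2-\varepsilon$.*
2. *On no instances, for every $\omega$ there is a mixture of centred Gaussians, with second moment at most $\|\omega\|^2$, that is within Kolmogorov distance $\varepsilon$ of the empirical law of $\omega^\top z_i$ in every cell.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Draw a cell according to its probability and a uniform vertex $v$. Draw $s\in\mathbb R^n$ with independent coordinates from the law of $\xi$ in that cell. Split the cell into $q\ge1/\varepsilon$ equal parts, and draw $y$ uniformly from their midpoints. Set

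$$z=\sqrt{|V|}\,\Pi(e_v\otimes s).$$

The dataset lists all outcomes with multiplicities proportional to their probabilities. It has $O(q|V|)$ examples. The factor $\sqrt{|V|}$ can be realized with rational entries by repeating each coordinate $|V|$ times, which preserves all inner products. Write $\widehat{\mathbb E}$ for the average over the dataset.

Within each cell, $z$ is independent of $y$ and has mean zero and covariance $\Pi$. For $\lambda>0$, this gives $\theta_S=\mu e_0/(1+\lambda)$ and $H_Se_0=(1+\lambda)e_0$. Define

$$R(\theta)=\tfrac12\big\|\theta-\theta_S-\tfrac12(1+\lambda)\chi e_0\big\|^2.$$

Then $p=-\chi e_0/2$, and $W$ is $\chi$ times an orthogonal projection. This proves the claims about $a_i$, $h_i$ and $\chi(S)$. For any alternative $T$ with indicator $w_T$, write $\theta_T-\theta_S=(u_0,\omega)$. The normal equation for the intercept gives

$$(1+\lambda)u_0=2E_T,\qquad R(\theta_S)-R(\theta_T)=\chi E_T-\tfrac12\big(u_0^2+\|\omega\|^2\big), \tag{17}$$

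where $E_T=\widehat{\mathbb E}[(w_T-w_0)(y-\omega^\top z)]$.

**Yes instances.** For a satisfying assignment $\sigma$, the unit vector $\omega_\sigma=|V|^{-1/2}(e_{\sigma(v)})_v$ lies in $\mathcal H$, and $\omega_\sigma^\top z=s_{\sigma(v)}$. Select $T$ by applying the template's rule $w$ with $\xi=s_{\sigma(v)}$. Then $|T|=N/2$.

Given the cell and vertex, the other coordinates of $s$ are centred and independent of $(y,\xi,w)$. Hence $\nabla L_T$ maps the plane spanned by $e_0$ and $(0,\omega_\sigma)$ into itself. The minimizer is therefore $(\theta_0,b'\omega_\sigma)$, where

$$(1+\lambda)\theta_0=\mu+2m_1+2(b'-b)m_2,\qquad(1+\lambda)b'=2m_2\theta_0.$$

If $(1+\lambda)^2=2(\mu+2m_1)m_2/b$, then $\lambda>0$ and the solution has $b'=b$. In that case $E_T=m_1$, and (17) gives a gain of at least $\chi m_1-b^2/2-2m_1^2$. A sufficiently close rational $\lambda$ loses at most $\varepsilon$.

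**No instances.** Put $f=\sqrt{|V|}\,\Pi\omega$, so that $\omega^\top z=f_v^\top s$. If $\|f_v\|_\infty\le\beta\|f_v\|_2$, the Berry–Esseen theorem places the law of $f_v^\top s$ within $O(\beta)$ of $\mathcal N(0,\|f_v\|_2^2)$ in every cell. The constant depends only on the template, and the laws coincide when $f_v=0$. Average these Gaussians over $v$, and apply Lemma C.2 with $\beta$ small. □

### C.3 Hardness above the threshold

*Proof of Theorem 5.2.* For $0<l<r$, define $F_{l,r}(x)=\int_l^r(|x|-s)_+\,ds$. Then

$$F_{l,r}(x)\le\frac{r-l}{r+l}\cdot\frac{x^2}2, \tag{18}$$

with equality only at $x=0$ and $|x|=l+r$. For $|x|\ge r$, this reduces to $(|x|-l-r)^2\ge0$. On $(0,r]$, the ratio $F_{l,r}(x)/x^2$ is nondecreasing.

**The template.** Choose a rational $\rho$ with $\max(1/2,1/\chi_0)<\rho<1$. For small rational $b>0$, give $y$ density one on

$$\pm\big[\tfrac12(1-\rho)b,\ \tfrac12(1+\rho)b\big]\qquad\text{and}\qquad\pm\big[1,\ \tfrac32-\rho b\big].$$

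Let $\xi$ be an independent uniform sign, and put $w=\mathbf 1\{y>b\xi\}$. Then $m_1=\rho b^2/2$ and $m_2=\rho b$. Since $\mu\to5/4$ as $b\to0$, Lemma C.3 applies for small $b$.

Let $F=F_{\rm near}+F_{\rm far}$ be the sum of the functions $F_{l,r}$ for the two positive cells. For $Z\sim\mathcal N(0,1)$, put

$$\rho_G=\sup_{\sigma>0}\frac{2\,\mathbb EF_{\rm near}(\sigma Z)}{\sigma^2}.$$

By scaling, $\rho_G$ does not depend on $b$. The ratio is continuous in $\sigma$, tends to zero at both ends, and is strictly below $\rho$ by (18). Hence $\rho_G<\rho$.

The corresponding ratio for $F_{\rm far}$ is at most $1/5$. As $b\to0$, the far ratio vanishes uniformly on $\sigma\le\sqrt b$, and the near ratio vanishes uniformly on $\sigma\ge\sqrt b$. Therefore

$$\bar\rho:=\sup_{\sigma>0}\frac{2\,\mathbb EF(\sigma Z)}{\sigma^2}\le\max(\rho_G,1/5)+o(1).$$

Choose a rational $\chi$ with $1/\rho<\chi<\min\{\chi_0,1/\max(\rho_G,1/5)\}$. Then fix $b$ so small that $\chi\bar\rho<1$ and

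$$2c:=\tfrac12(\chi\rho-1)b^2-\tfrac12\rho^2b^4>0.$$

**The gap.** Apply Lemma C.3 with accuracy $\varepsilon'$. Yes instances have regret at least $2c-\varepsilon'$.

On no instances, fix an alternative $T$ and write $x=\omega^\top z$. For every value of $w_T$,

$$(w_T-w_0)(y-x)\le(|x|-|y|)_+\mathbf 1\{xy>0\}.$$

In this dataset $z$ and $y$ are independent. Averaging over the labels gives $E_T\le\widehat{\mathbb E}F(x)+1/q$.

Two laws with Kolmogorov distance at most $\varepsilon'$ and second moments at most $\|\omega\|^2$ have 1-Wasserstein distance at most $\int\min(\varepsilon',\|\omega\|^2/t^2)\,dt=4\sqrt{\varepsilon'}\|\omega\|$. Since $F$ is 1-Lipschitz, Equation (17) bounds the gain by

$$-\tfrac12(1-\chi\bar\rho)\|\omega\|^2+4\chi\sqrt{\varepsilon'}\|\omega\|+\chi/q\le O(\varepsilon'),$$

where the constant depends only on $\chi_0$. Take $\varepsilon'$ small enough that the two regrets are at least $3c/2$ and at most $\varepsilon/2$.

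**Random labels.** Each pair $(v,s)$ indexes a block of at least $q$ examples with identical features. The labels in every block are within Kolmogorov distance $1/q$ of the law of $y$. Replace all labels by independent draws from that law.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $O(|V|)$ blocks, and match old and new labels in sorted order within each block. For $q$ a sufficiently large polynomial in $|V|$, the following holds with probability at least $0.99$. The labels move by $O(q^{-1/3})$ on average, and an $O(q^{-1/3})$ fraction change sign.

The ridge parameter is a positive constant, the labels are bounded, and the feature norms are $O(\sqrt{|V|})$. Strong convexity shows that this change of labels moves every fit on about $N/2$ examples by at most $\mathrm{poly}(|V|)q^{-1/3}$. The same holds when $O(q^{-1/3}N)$ examples are added or removed to match the new budget. Consequently the regret, the coupling number and each $a_i$ change by at most $\mathrm{poly}(|V|)q^{-1/3}$. Up to the same error, the new scores equal $\frac\chi2y_i$ plus a common constant.

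The label density vanishes near zero. For large $q$, the scores inside $S$ therefore exceed those outside by a positive constant, so $\Gamma(S)=0$. All leverages tend to zero as $q$ grows, so (14) and convexity of $R$ show that no single exchange improves $S$. A sufficiently large polynomial $q$ gives all the claims. □

### C.4 Hardness of removing the exponential slack

*Proof of Theorem 5.3, part 2.* Put $b=\exp(-1-1/\chi)$, and let $y$ be uniform on $[-\frac12,\frac12]$, so that $\mu=1/4$. Set $x=\max(1,2|y|/b)$. For $y>0$, let

$$\xi=\begin{cases}x&\text{with probability }1/(1+x^2),\\-1/x&\text{otherwise.}\end{cases}$$

For $y<0$, reverse the sign of $\xi$. Put $w=\mathbf 1\{\xi<0\}$. The conditional mean and variance of $\xi$ are zero and one, and the required symmetry holds. Direct integration gives

$$m_1=\mathbb E\frac{bx-|y|}{1+x^2}=\frac{b^2}2\log\frac1b+b^2\Big(\frac38+\frac14\log\frac{1+b^2}2\Big),$$

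$$m_2=\mathbb E\frac x{1+x^2}=b\log\frac1b+\frac b2\Big(1+\log\frac{1+b^2}2\Big).$$

Since $\log(1/b)>2$, we have $2\mu m_2>b$. The parenthesis in $m_1$ lies in $[1/5,1/4]$. Hence $\chi m_1-b^2/2\ge0.7\chi b^2$ and $m_1\le1.25\,b^2/\chi$. Using $\chi^{-3}e^{-2/\chi}\le0.17$, we obtain $2m_1^2\le0.1\chi b^2$. Thus

$$\chi m_1-\tfrac12b^2-2m_1^2\ge0.6\chi b^2>\chi e^{-2/\chi}/13.$$

Replace $x$ by a sufficiently close rational step function of $|y|$. This gives a template and preserves the strict inequalities. Lemma C.3, with small accuracy $\varepsilon'$, produces instances with $\Gamma(S)=0$, $A=\chi/2$ and $\chi(S)=\bar A=\chi$. Yes instances have the claimed regret.

On no instances, all $a_i$ are equal, so a test set $J$ is empty or has the form $\{i:\omega^\top z_i\ge t'\}$. Its share of every cell is within $2\varepsilon'$ of $|J|/N$. The event in (6) places the label in one common interval of length $s$, and we may assume $s\le1$. Labels and features are independent within each cell. The count in (6) is therefore at most

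$$N\big(|J|/N+2\varepsilon'\big)(s+1/q)\le s|J|+5\varepsilon'N.$$

Taking $\varepsilon'\le\min(1,\varepsilon/10)$ makes $S$ a $(1,\varepsilon k)$-spread subset. □
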